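# Strict Kernels for AtMost-NValue Are Nearly Quadratic Unless NP ⊆ coNP/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaspers and Szeider (IJCAI'11) reduced the consistency problem for an AtMost-NValue constraint with $k$ holes in its domains to a kernel with $O(k^2)$ variables and values. Their kernelization is *strict*: it does not increase $k$.

We show that, unless NP ⊆ coNP/poly, their bound is optimal among strict kernelizations up to a polylogarithmic factor. No strict kernelization achieves $o(k^2/\log^5 k)$ variables or $o(k^2/\log^5 k)$ values. Strictness is needed, since size $O(k\log k)$ is achievable if the number of holes may grow. Under the same assumption, we determine the number of bits to which instances can be compressed in deterministic polynomial time. It is $(5+o(1))\,k\log_2 k$ for deciding consistency and $\Theta(k^2)$ for testing hyper arc consistency.

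## 1 Introduction

Many constraint models limit the number of different resources that a set of activities may use. The global constraint AtMost-NValue expresses this limit. Its consistency problem is NP-hard, but becomes easy when all domains are intervals. Bessière et al. [2008] measured the distance from the easy case by the number $k$ of *holes* in the domains and proved fixed-parameter tractability. Gaspers and Szeider [2011; 2014] then gave a linear time reduction to a kernel with $O(k^2)$ variables and values.

Their algorithm never creates a hole. Kernelizations that do not increase the parameter are called *strict*. This property matters because the kernel is handed to an algorithm whose running time is exponential in the parameter.

**Results.** Can a strict kernelization do substantially better than $O(k^2)$? We show that it cannot, assuming NP ⊄ coNP/poly. All our lower bounds use this assumption and concern deterministic algorithms.

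- No strict kernel has $o(k^2/\log^5k)$ variables or $o(k^2/\log^5k)$ values (Theorem 1). The algorithm may take any polynomial time, and its output need not resemble its input. Moreover, kernels with $\lambda k$ holes and $O(k^\sigma)$ variables or values, where $\lambda,\sigma\ge1$, require $\lambda(2\sigma+1)\ge5$.
- The consistency problem can be compressed to $5k\log_2k+O(k)$ bits, and the constant 5 is optimal (Theorem 2).
- Testing hyper arc consistency can be compressed to $O(k^2)$ bits but not to $o(k^2)$ bits (Theorem 3). Here no strictness is required.

The definition of a kernel in [Gaspers and Szeider, 2011] allows the parameter to grow. With that freedom, size $O(k\log k)$ is achievable (Proposition 1). Under our assumption, the optimal exponent of the kernel size is therefore 1 in general and 2 for strict kernels.

The proof compares two amounts of information. An instance with $k$ holes can store about $5\log k$ bits per hole, all of which a kernelization must preserve. An instance with $k$ holes and $n\ge k$ values has only about $\log(kn^2)$ relevant bits per hole. Since the leading constants match exactly, $n$ must be close to $k^2$.

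**Related Work.** The lower bounds of Fortnow and Santhanam [2008] and Dell and van Melkebeek [2014] apply to all compressions. By Theorem 2, such bounds cannot give an exponent above 1 for our consistency problem. Chen et al. [2011] and Fernau et al. [2016] exclude strict polynomial kernels for various problems, but their method does not distinguish between polynomials of different degrees.

The closest work in technique is the preprint [FVS, 2026]. It stores tables with addresses of logarithmic length in instances of Feedback Vertex Set, and excludes compressions to $o(k^2\log k)$ bits unless NP ⊆ coNP/poly. Our Lemma 1 is a principle of the same kind, and we do not claim the principle as new. We prove the form we need, using the minimax construction of advice known from Drucker [2015]. Lemma 2 adapts the idea behind distance labels for proper interval graphs [Gavoille and Paul, 2008].

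Carbonnel and Hebrard [2017] introduced loss-less kernels for propagation. Theorem 3 instead concerns the decision problem of testing hyper arc consistency [Bessière et al., 2004].

## 2 Formal Background

Logarithms have base 2. We write $[m]=\{1,\dots,m\}$, and $\mathbf 1(\cdot)$ is 1 if its argument holds and 0 otherwise.

**Kernels.** A *compression* maps an instance with parameter $k$, in polynomial time, to a binary string that determines the answer and whose length is bounded by a function of $k$. A *kernelization* is a compression whose output is an equivalent instance of the same problem. It is *strict* if the output has parameter at most $k$.

**AtMost-NValue Constraints.** An instance $\mathcal I=(X,D,\mathit{dom},N)$ consists of variables $X$, a totally ordered set $D$ of values, non-empty domains $\mathit{dom}(x)\subseteq D$, and an integer $N$. The *intervals* of $x$ are the maximal sets of consecutive values of $D$ in $\mathit{dom}(x)$. An interval $I$ has endpoints $\mathsf l(I)\le\mathsf r(I)$. It is *required* if it is the only interval of its variable, and *optional* otherwise.

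A variable with $j$ intervals has $j-1$ *holes*, and the parameter $k$ is the total number of holes. Thus there are at most $2k$ optional intervals.

**Consistency.** A *solution* is a set of at most $N$ values that meets every domain. The instance is *consistent* if it has a solution. A value $v\in\mathit{dom}(x)$ has a support for $x$ exactly when $v$ lies in a solution. Hence the instance is *hyper arc consistent* (HAC) if and only if every value that occurs in a domain lies in a solution.

**Tables and Addresses.** We regard every binary string of length $s$ as a CNF formula with at most $s$ variables, clauses and literal occurrences. Ill-formed strings stand for the empty formula. A *$t$-list* is a family $F=(F_{i,b})_{i\in[t],\,b\in\{0,1\}}$ of formulas of length $s$. It *points to* the address $u\in\{0,1\}^t$ if $F_{i,b}$ is satisfiable exactly when $b=u_i$.

**Lemma 1.** *Suppose that for every sufficiently large $s$ we have a positive integer $t=O(\log s)$ and a set of strings of length $s^{O(1)}$, called tables. Each table $T$ defines a function $T:\{0,1\}^t\to\{0,1\}$, and distinct tables define distinct functions. Let $g(F,T)$ be a string for every $t$-list $F$ and table $T$. Suppose that tables can be recognized, and $t$, $T(u)$ and $g(F,T)$ computed, in time $s^{O(1)}$. Suppose also that*

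*(a) for every $F$, the map $T\mapsto g(F,T)$ is not injective, and*

*(b) if $F$ points to $u$ and $g(F,T)=g(F,T')$, then $T(u)=T'(u)$.*

*Then* NP ⊆ coNP/poly.

*Proof.* Say that $F$ *excludes* $u$ if there are tables $T,T'$ with $g(F,T)=g(F,T')$ and $T(u)\ne T'(u)$. This is an NP predicate. By (a), every list excludes some address. By (b), no list excludes an address to which it points.

Fix $s$. Let $Y$ and $U$ be the sets of satisfiable and unsatisfiable formulas of length $s$; we may assume that both are non-empty. A *test* $A$ consists of an address $u$ and a list with one blank entry. Put $A(H)=1$ if the list excludes $u$ after the formula $H$ is inserted in the blank, and $A(H)=0$ otherwise. Let $\gamma=2^{-t}/t$.

**Claim 1.** *For all distributions $\mu$ on $Y$ and $\nu$ on $U$, some test $A$ satisfies $\mathbb E_\nu A-\mathbb E_\mu A\ge\gamma$.*

For $0\le j\le t$, choose $u$ uniformly and then draw the entries of a list independently. Draw the entries $F_{i,u_i}$ with $i>j$ from $\mu$, and all others from $\nu$. Let $p_j$ be the probability that the list excludes $u$.

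For $j=0$ the list points to $u$, so $p_0=0$. For $j=t$ the list is independent of $u$, so $p_t\ge2^{-t}$. Hence $p_j-p_{j-1}\ge\gamma$ for some $j$. These two experiments differ only in the entry $F_{j,u_j}$. By averaging, we can fix $u$ and all other entries so that the difference remains at least $\gamma$. This proves the claim.

Now consider the zero-sum game in which one player chooses a test $A$, the other chooses $(H,H')\in Y\times U$, and the payoff is $A(H')-A(H)$. The expected payoff depends only on the two marginals of the second player's strategy. By Claim 1 and the minimax theorem, some distribution on tests has expected payoff at least $\gamma$ against every pair.

Draw $\lceil4s/\gamma^2\rceil=s^{O(1)}$ tests independently from this distribution. By Hoeffding's inequality, their total payoff against a fixed pair is non-positive with probability at most $e^{-2s}$. There are at most $2^{2s}$ pairs. So for some choice of tests, every formula in $U$ passes more tests than every formula in $Y$.

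Take these tests and a separating threshold as advice. Passing at least a given number of tests is an NP predicate. Thus unsatisfiability is in NP/poly, and the lemma follows. ∎

## 3 Consistency of AtMost-NValue Constraints

We first bound the information in an instance that is relevant to its consistency. We then construct instances that almost attain this bound, and derive the kernel lower bound.

### 3.1 Signatures

Let $D=[n]$. Delete every variable that has an optional interval containing a required interval. This does not change the set of solutions.

For $0\le v\le n$, let $\mathit{next}(v)$ be the least right endpoint of a required interval $I$ with $\mathsf l(I)>v$, or $n+1$ if there is none. This function is non-decreasing, and $\mathit{next}(v)>v$. It is therefore the parent function of a tree on $\{0,\dots,n+1\}$ with root $n+1$.

Let $d(v)$ be the depth of $v$. Let $\mathit{pre}(v)\in\{0,\dots,n+1\}$ be its preorder number, where children are visited in increasing order.

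**Property 1.** *We have $u<v$ if and only if either $d(u)>d(v)$, or $d(u)=d(v)$ and $\mathit{pre}(u)<\mathit{pre}(v)$.*

Indeed, if $u<v$, monotonicity gives $d(u)\ge d(v)$. If the depths are equal, the ancestors of $u$ and $v$ keep their order until they become siblings, so $u$ is visited first. The converse follows because both sides describe total orders.

**Lemma 2.** *For $u<v$, the maximum number of pairwise disjoint required intervals lying strictly between $u$ and $v$ is*
$$\delta(u,v)=d(u)-d(v)-1+\mathbf 1\big(\mathit{pre}(u)<\mathit{pre}(v)\big).$$

*Proof.* The greedy algorithm that always takes the earliest right endpoint shows that the maximum is the number of proper ancestors of $u$ that are smaller than $v$. If $d(u)=d(v)$, there are none, and $\delta(u,v)=0$ by Property 1.

Let $d(u)>d(v)$. The $d(u)-d(v)-1$ proper ancestors of depth greater than $d(v)$ are smaller than $v$, and those of depth less than $d(v)$ are larger. The ancestor of depth $d(v)$ is smaller than $v$ exactly when its whole subtree is visited before $v$. This is equivalent to $\mathit{pre}(u)<\mathit{pre}(v)$. ∎

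For a set $S$ of intervals of $D$, let $\tau(S)$ be the least number of values that meet all required intervals and all members of $S$. A *selection* consists of one interval of each variable with holes. The instance is consistent if and only if $\tau(S)\le N$ for some selection $S$.

For a family of intervals, the least number of points meeting all of them equals the largest number of pairwise disjoint members. Hence
$$\tau(S)=\max\Big(\ell+\sum_{i=0}^{\ell}\delta\big(\mathsf r(I_i),\mathsf l(I_{i+1})\big)\Big).\tag{1}$$
The maximum is over $\ell\ge0$ and pairwise disjoint $I_1,\dots,I_\ell\in S$, listed from left to right, with $I_0=[0,0]$ and $I_{\ell+1}=[n+1,n+1]$.

Put $w(I)=d(\mathsf l(I))-d(\mathsf r(I))$. The root comes first in preorder, and $\tau(\emptyset)=d(0)-1$. Substituting the formula for $\delta$ into (1) therefore gives
$$\tau(S)-\tau(\emptyset)=\max\sum_{i=1}^{\ell}\Big(\mathbf 1\big(\mathit{pre}(\mathsf r(I_{i-1}))<\mathit{pre}(\mathsf l(I_i))\big)-w(I_i)\Big).\tag{2}$$

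An optional interval $I$ contains no required interval, so $\mathit{next}(\mathsf l(I))>\mathsf r(I)$. By Property 1, $w(I)\in\{0,1\}$.

List the $p\le2k$ optional intervals, together with $[0,0]$, by non-decreasing preorder number of their right endpoints. The *signature* of the instance consists of:

1. the number $p$, the position of $[0,0]$, and $N-\tau(\emptyset)$ truncated to the range $\{-1,\dots,p+1\}$;
2. the sequence $d_0,\dots,d_p$ of depths of the right endpoints;
3. for each optional interval $I$, the bit $w(I)$ and the number of list entries whose right endpoint strictly precedes $\mathsf l(I)$ in preorder;
4. the partition of the list positions of the optional intervals according to their variables.

**Lemma 3.** *The signature is computable in polynomial time and determines whether the instance is consistent. There is a constant $C$ such that, for all $n\ge k\ge1$, the instances with at most $k$ holes and at most $n$ values have at most $(Ckn^2)^{k+1}$ different signatures.*

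*Proof.* Computability is clear. The entries counted in item 3 form a prefix of the list. So the signature determines every comparison $\mathit{pre}(\mathsf r(I'))<\mathit{pre}(\mathsf l(I))$. It also determines $d(\mathsf l(I))=d(\mathsf r(I))+w(I)$, and hence, by Property 1, whether $\mathsf r(I')<\mathsf l(I)$. Thus it determines (2) for every selection $S$. The truncation in item 1 is harmless because $0\le\tau(S)-\tau(\emptyset)\le|S|$.

We now count. Item 1 has $2^{O(k)}$ possibilities, and item 3 has at most $(4k+4)^{2k}$. For item 4, mark the first interval of each variable and let the other intervals point to it. There are at most $k$ pointers, giving at most $2^{2k}(2k)^k$ possibilities.

For item 2, the depth-first walk around the tree has at most $2n+2$ steps and visits the right endpoints in list order. Therefore
$$d_0+\sum_{j=1}^p|d_j-d_{j-1}|\le2n+2.$$
Choosing the signs and absolute values of these terms gives at most
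$$2^{2k+1}\binom{2n+2k+3}{2k+1}\le2^{O(k)}(n/k)^{2k+1}$$
sequences. The product of the four bounds is at most $2^{O(k)}k^{3k}(n/k)^{2k+1}\le(Ckn^2)^{k+1}$. ∎

**Lemma 4.** *The Consistency problem has a compression to $5k\log k+O(k)$ bits.*

*Proof.* The proof of Lemma 3 uses item 2 only to compare differences $d_i-d_j$ with 0 and 1. Shift the depths so that the smallest is 0, and shrink every gap larger than 2 between consecutive distinct depths to 2. This preserves the comparisons, and all depths are now at most $4k$.

Items 2 and 3 then take $2k\log k+O(k)$ bits each. Item 4 takes $k\log k+O(k)$ bits, and item 1 and the number $k$ take $O(k)$ bits. ∎

### 3.2 Storing a Table in an Instance

We use three gadgets. The values of each Boolean pair and of each track are consecutive in $D$.

**Boolean Variables.** A Boolean variable $z$ is represented by two values $z,\neg z$ and a variable with domain $\{z,\neg z\}$. A clause is represented by a variable whose domain is its set of literals. It has fewer holes than literals.

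**Tracks.** A *track* has values $(j,\theta)$ in lexicographic order. Here $j$ ranges over consecutive integers, called *layers*, and $\theta\in\{0,\dots,W\}$ is the *phase*. For each layer there is a variable whose domain consists of all values of that layer. For consecutive layers $j,j+1$ and each $\theta<W$ there is a variable with domain $[(j,\theta+1),(j+1,\theta)]$. None of these variables has a hole.

We always let $N$ be the number of Boolean variables plus the total number of layers. A solution then consists of a truth assignment and exactly one value $(j,\theta_j)$ from each layer. It misses $[(j,\theta+1),(j+1,\theta)]$ exactly when $\theta_j\le\theta<\theta_{j+1}$. So the track requires precisely that $(\theta_j)$ is non-increasing. We call such a sequence a *trajectory*.

**Decoders.** The *decoder* of a $q$-list $F$ has Boolean variables $y_{i,b}$, a variable $e_u$ for each binary string $u$ of length at most $q$, and separate copies of the variables of each $F_{i,b}$. Its clauses are:

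- $e_\varepsilon$, where $\varepsilon$ is the empty string;
- $y_{i,0}\vee y_{i,1}$ for each $i\in[q]$;
- $\neg y_{i,b}\vee\Gamma$ for each clause $\Gamma$ of $F_{i,b}$;
- $\neg e_u\vee\neg y_{|u|+1,b}\vee e_{ub}$ for $|u|<q$ and $b\in\{0,1\}$.

The decoder contributes $O(2^q+qs)$ holes.

**Property 2.** *Suppose that $F$ points to $u$. Then $e_u$ is true in every satisfying assignment of the decoder. In some satisfying assignment, $e_{u'}$ is false for all other $u'\in\{0,1\}^q$.*

Indeed, each $y_{i,1-u_i}$ must be false. Hence each $y_{i,u_i}$ is true, and so is $e_v$ for every prefix $v$ of $u$. Conversely, we can make exactly these $y$- and $e$-variables true and satisfy each $F_{i,u_i}$.

**Tables.** Given $s$, put
$$h=\lceil\log s\rceil,\qquad K=sh^2,\qquad W=2sh.$$
We use two tracks with layers $1,\dots,s+1$. For $c\in[h]$, let $z_c=(2c-1)s$. *Band $c$* consists of the phases at distance less than $s$ from $z_c$. The bands are disjoint and contain neither 0 nor $W$. A *window* of band $c$ is an interval of phases within the band that contains $z_c$. Each band has $s^2$ windows.

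For $j\in[s]$ and a window $G=[a,b]$, define on either track the interval
$$J(j,G)=[(j,b+1),(j+1,a-1)].$$
A trajectory misses it exactly when $\theta_j\le b$ and $\theta_{j+1}\ge a$. Since $\theta_j\ge\theta_{j+1}$, we obtain the following.

**Property 3.** *A trajectory misses $J(j,G)$ if and only if $\theta_j,\theta_{j+1}\in G$.*

A *table* specifies, for each pair $(c_1,c_2)\in[h]^2$, a perfect matching between two copies of $[s]$. For each edge $(j_1,j_2)$ of this matching, it also specifies a window $G_1$ of band $c_1$ and a window $G_2$ of band $c_2$. We call $(j_1,G_1,j_2,G_2)$ a *record*. Every table has $K$ records, and the number of tables is
$$(s!\,s^{4s})^{h^2}\ge(s^5/e)^K.\tag{3}$$

Each record will cost one hole. The gadgets that read the table must use far fewer holes, and this is the purpose of the bands. Each track has only $sh=K/h$ pairs $(j,c)\in[s]\times[h]$. Nevertheless, one such pair and a band on the other track identify a record.

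A *probe* is a triple of one of two forms:

- a *short* probe $(j,j+1,z_c)$, with $j\in[s]$ and $c\in[h]$;
- a *long* probe $(1,s+1,\theta)$, with $0\le\theta\le W$.

There are $3sh+1$ probes. A probe $(i,i',\theta)$ *blocks* $(j,G)$ if $i\le j<i'$ and $\theta\in G$. For probes $P_1,P_2$, put $T(P_1,P_2)=0$ if $T$ has a record such that $P_1$ blocks $(j_1,G_1)$ and $P_2$ blocks $(j_2,G_2)$. Otherwise put $T(P_1,P_2)=1$.

**Lemma 5.** *The values $T(P_1,P_2)$ determine the table $T$.*

*Proof.* The short probes $(j_1,j_1+1,z_{c_1})$ and $(j_2,j_2+1,z_{c_2})$ give 0 exactly when $(j_1,j_2)$ belongs to the matching for $(c_1,c_2)$. This determines all matchings.

Consider a record $(j_1,G_1,j_2,G_2)$ with bands $(c_1,c_2)$. No other record with these bands has second layer $j_2$. So for $\theta$ in band $c_1$, the probes $(1,s+1,\theta)$ and $(j_2,j_2+1,z_{c_2})$ give 0 exactly when $\theta\in G_1$. This determines $G_1$, and $G_2$ is determined symmetrically. ∎

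Let $q=\lceil\log(3sh+1)\rceil$. Fix a polynomial time computable surjection $P$ from $\{0,1\}^q$ onto the probes. For $u,u'\in\{0,1\}^q$, put $T(uu')=T(P(u),P(u'))$. By Lemma 5, the tables meet the requirements of Lemma 1 with $t=2q$.

For a $2q$-list $F$ and a table $T$, the instance $\mathcal I(F,T)$ consists of:

- the two tracks;
- for each record, a variable whose domain is the union of $J(j_1,G_1)$ on the first track and $J(j_2,G_2)$ on the second;
- for the first track, a decoder of the first half of $F$, and for the second track, a decoder of the second half;
- for each track and each $u\in\{0,1\}^q$ with $P(u)=(i,i',\theta)$, two *link* variables with domains $\{\neg e_u,(i,\theta)\}$ and $\{\neg e_u,(i',\theta)\}$, formed from that track and its decoder.

**Lemma 6.** *The instance $\mathcal I(F,T)$ is computable in time $s^{O(1)}$ and has between $K$ and $K+O(sh)$ holes. If $F$ points to $uu'$, it is consistent if and only if $T(uu')=1$.*

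*Proof.* Each record contributes one hole. The decoders and links contribute $O(2^q+qs)=O(sh)$ holes.

Consider a solution, and let $P(u)=(i,i',\theta)$. By Property 2 and the links, the first trajectory has phase $\theta$ in layers $i$ and $i'$, and hence in all layers between them. By Property 3, it misses $J(j,G)$ whenever $P(u)$ blocks $(j,G)$. The same holds for $P(u')$ on the second track. Since the solution meets the domain of every record, $T(uu')=1$.

Conversely, let $T(uu')=1$. Use the decoder assignments from the second part of Property 2. On the first track, choose phase $W$ before layer $i$, phase $\theta$ from layer $i$ to layer $i'$, and phase 0 afterwards. Treat the second track likewise, using $P(u')$. This satisfies the links.

No window contains 0 or $W$. By Property 3, each trajectory therefore meets every $J(j,G)$ for which $(j,G)$ is not blocked by its probe. Thus the domain of every record is met. ∎

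### 3.3 Kernel Size

We can now prove the main theorem. The *order* of an instance is $\min(|X|,|D|)$. A lower bound on the order applies both to the number of variables and to the number of values.

**Theorem 1.** *Unless* NP ⊆ coNP/poly, *the Consistency problem for AtMost-NValue constraints with $k$ holes has no kernelization whose output has*

*(i) at most $k+O(k/\log k)$ holes and order $o(k^2/\log^5k)$, or*

*(ii) at most $\lambda k$ holes and order $O(k^\sigma)$, for constants $\lambda,\sigma\ge1$ with $\lambda(2\sigma+1)<5$.*

*In particular, (i) applies to strict kernelizations.*

*Proof.* Suppose that such a kernelization exists, and apply it to $\mathcal I(F,T)$. From the output, discard every value that is not the right endpoint of an interval. This creates no holes. It preserves consistency, since a value can be replaced by the least right endpoint of the intervals containing it. The number of remaining values is at most the order plus the number of holes.

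Let $g(F,T)$ be the signature of the resulting instance. Lemmas 3 and 6 give condition (b) of Lemma 1. For condition (a), we show that there are fewer possible signatures than tables.

In case (i), the resulting instances have at most $\kappa=K+O(sh)$ holes, with $\kappa\ge K$. They have at most $n$ values, for some $n\ge\kappa$ with $n=o(K^2/h^5)$. Both bounds are independent of $F$ and $T$. As $K=sh^2$,
$$C\kappa n^2=o(K^5/h^{10})=o(s^5).$$
Write this quantity as $\eta s^5$, where $\eta\to0$ as $s\to\infty$. By Lemma 3, for large $s$ the number of signatures is at most
$$(\eta s^5)^{\kappa+1}\le\eta^K\,s^{5K}\,s^{O(sh)}\le\eta^K\,s^{5K}\,2^{O(K)},$$
where the last step uses $sh\log s\le K$. For large $s$ this is less than $(s^5/e)^K$, and hence less than the number of tables by (3).

In case (ii), the resulting instances have at most $(\lambda+o(1))K$ holes and $O(K^\sigma)$ values. Since $\log K=(1+o(1))\log s$, Lemma 3 bounds the logarithm of the number of signatures by
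$$\big(\lambda(2\sigma+1)+o(1)\big)K\log s.$$
By (3), the logarithm of the number of tables is at least $(5-o(1))K\log s$, which is larger for large $s$.

In both cases Lemma 1 yields NP ⊆ coNP/poly. ∎

**Theorem 2.** *The Consistency problem for AtMost-NValue constraints has a compression to $5k\log k+O(k)$ bits. Unless* NP ⊆ coNP/poly, *it has no compression to $(5-\epsilon)k\log k+O(k)$ bits for any $\epsilon>0$.*

*Proof.* The upper bound is Lemma 4. For the lower bound, let $g(F,T)$ be the compression of $\mathcal I(F,T)$. Its length is at most $(5-\epsilon+o(1))K\log s$. By (3), condition (a) of Lemma 1 holds for large $s$, and Lemma 6 gives condition (b). ∎

Theorem 1 fails without a restriction on the number of holes. The following bound suffices to show this, and we do not try to optimize it.

**Proposition 1.** *The Consistency problem has a kernel with $O(k\log k)$ variables, values and holes.*

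*Proof.* By Theorem 1 of [Gaspers and Szeider, 2011], we may assume that there are at most $k$ holes and $n=O(k^2)$ values. We may also assume $0\le N\le n$.

Let $B$ be the least power of two exceeding $n+1$, and put $\phi(v)=\mathit{pre}(v)/B-d(v)$. Then $\delta(u,v)+1=\lceil\phi(v)-\phi(u)\rceil$. For a set $S$ of optional intervals, define $f([0,0])=0$ and
$$f(I)=\Big\lceil\phi(\mathsf l(I))+\max_{I'}\big(f(I')-\phi(\mathsf r(I'))\big)\Big\rceil,$$
where $I'$ ranges over the members of $S\cup\{[0,0]\}$ with $\mathsf r(I')<\mathsf l(I)$. By (1), $\tau(S)=f([n+1,n+1])-1$.

A sweep over the endpoints of the optional intervals maintains this maximum with $O(k)$ additions, roundings and comparisons of $O(\log k)$-bit numbers. The order of the sweep does not depend on $S$. So a Boolean circuit of size $O(k\log k)$ checks whether its input describes a selection $S$ with $\tau(S)\le N$. Convert the circuit to an equisatisfiable 3-CNF formula of linear size, and represent the formula as in Section 3.2. ∎

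## 4 Hyper Arc Consistency

Testing HAC depends on every value, including values that are irrelevant to consistency. This raises the compression size to quadratic.

**Theorem 3.** *Deciding whether an AtMost-NValue constraint with $k$ holes is HAC has a compression to $O(k^2)$ bits. Unless* NP ⊆ coNP/poly, *it has no compression to $o(k^2)$ bits.*

*Proof.* For the upper bound we use the notation of Section 3.1. A value $v$ lies in a solution if and only if $\tau(S\cup\{[v,v]\})\le N$ for some selection $S$.

Let $E$ consist of 0 and the endpoints of the optional intervals. The *type* of $v$ is its position relative to $E$ in the order of values, together with its position relative to $E$ in preorder. Since $|E|\le4k+1$, there are at most $(8k+3)^2$ types.

Store the string from Lemma 4 and, for 0 and each endpoint, its rank within $E$ in both orders. This takes $O(k\log k)$ bits. Since $w([v,v])=0$, equation (2) shows that these data and the type of $v$ determine whether $v$ lies in a solution. Finally, store one bit per type, saying whether a value of that type occurs in a domain of the original instance. The resulting $O(k^2)$ bits determine the answer.

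For the lower bound, let $m=2^q$ be the least power of two with $m\ge s^2$, and identify $[m]$ with $\{0,1\}^q$. The tables are now all subsets $T\subseteq[m]^2$, viewed as functions on $\{0,1\}^{2q}$.

Given a $2q$-list $F$ and a table $T$, take one track with layers $0,\dots,m+1$ and $W=2m$. Keep all values of even phase, and keep $(j,2i-1)$ for each $(j,i)\in T$. Delete the other values from $D$ and from all domains. The track still has no holes and still requires a non-increasing sequence of phases.

Add decoders for the two halves of $F$, and call their variables for strings of length $q$ respectively $e_j$ and $e'_i$, where $j,i\in[m]$. Add Boolean variables $a$, $\mathit{col}_j$ and $\mathit{row}_i$, and the following:

- the clause $\bigvee_j\mathit{col}_j\vee\bigvee_i\mathit{row}_i$;
- the clauses $\neg\mathit{col}_j\vee\neg e_j$ and $\neg\mathit{row}_i\vee\neg e'_i$;
- links with domains $\{\neg\mathit{col}_j,(j-1,W)\}$ and $\{\neg\mathit{col}_j,(j+1,0)\}$;
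- links with domains $\{\neg\mathit{row}_i,(0,2i)\}$ and $\{\neg\mathit{row}_i,(m+1,2i-2)\}$.

Insert the value $a$ into the domain of every link and every clause, including the clauses of the decoders. Finally, for every even $\theta<W$, add a variable with domain
$$\{\neg a\}\cup[(0,0),(0,\theta)]\cup[(m+1,\theta+2),(m+1,W)].\tag{4}$$
The instance has $O(m+qs)=O(m)$ holes, and every value occurs in a domain.

**Claim 2.** *If $F$ points to $(j^*,i^*)$, the instance is HAC if and only if $(j^*,i^*)\notin T$.*

Suppose first that $a$ is true. Then the other Boolean variables are unrestricted, and the variables (4) require precisely that $\theta_0=\theta_{m+1}$. The possible trajectories are thus the constant ones of even phase. These solutions cover all values except $\neg a$ and the values of odd phase.

Suppose now that $a$ is false. By Property 2, some $\mathit{col}_j$ with $j\ne j^*$ or some $\mathit{row}_i$ with $i\ne i^*$ is true. Any one of them can be made the only true variable among the $\mathit{col}$- and $\mathit{row}$-variables.

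If $\mathit{col}_j$ is true, the trajectory has phase $W$ before layer $j$ and phase 0 after it. If it is the only true one, every value of layer $j$ is possible.

If $\mathit{row}_i$ is true, all phases lie between $2i-2$ and $2i$. If it is the only true one, every existing value $(j,2i-1)$ is possible: use phase $2i$ before layer $j$ and phase $2i-2$ after it.

Hence $\neg a$ lies in a solution, and an existing value $(j,2i-1)$ lies in a solution exactly when $j\ne j^*$ or $i\ne i^*$. This proves the claim.

A compression to $o(k^2)$ bits maps these instances to strings $g(F,T)$ of length $o(m^2)$, whereas there are $2^{m^2}$ tables. This gives condition (a) of Lemma 1, and Claim 2 gives condition (b). ∎

## 5 Conclusion

Unless NP ⊆ coNP/poly, the kernel of Gaspers and Szeider is optimal, up to a factor $O(\log^5k)$, among kernels that do not increase the number of holes. The lower bound comes from determining the leading constant of the optimal compression. This approach may apply to other problems that have near-linear compressions but only larger known strict kernels.

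Two questions remain. The factor $\log^5k$ comes from keeping the number of probes small, and we do not know whether it can be removed. We also do not know whether the trade-off $\lambda(2\sigma+1)\ge5$ is attained for $1<\lambda\le5/3$.

## References

[Bessière et al., 2004] C. Bessière, E. Hebrard, B. Hnich, and T. Walsh. The complexity of global constraints. In *AAAI 04*, pp. 112–117, 2004.

[Bessière et al., 2008] C. Bessière, E. Hebrard, B. Hnich, Z. Kiziltan, C.-G. Quimper, and T. Walsh. The parameterized complexity of global constraints. In *AAAI 08*, pp. 235–240, 2008.

[Carbonnel and Hebrard, 2017] C. Carbonnel and E. Hebrard. On the kernelization of global constraints. In *IJCAI 17*, pp. 578–584, 2017.

[Chen et al., 2011] Y. Chen, J. Flum, and M. Müller. Lower bounds for kernelizations and other preprocessing procedures. *Theory Comput. Syst.*, 48(4), 2011.

[Dell and van Melkebeek, 2014] H. Dell and D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *J. ACM*, 61(4), 2014.

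[Drucker, 2015] A. Drucker. New limits to classical and quantum instance compression. *SIAM J. Comput.*, 44(5), 2015.

[Fernau et al., 2016] H. Fernau, T. Fluschnik, D. Hermelin, A. Krebs, H. Molter, and R. Niedermeier. Diminishable parameterized problems and strict polynomial kernelization. arXiv:1611.03739, 2016.

[Fortnow and Santhanam, 2008] L. Fortnow and R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. In *STOC 08*, pp. 133–142, 2008.

[FVS, 2026] Subquadratic vertex kernels and lower bounds for Feedback Vertex Set. Preprint, arXiv:2612.39206, 2026.

[Gaspers and Szeider, 2011] S. Gaspers and S. Szeider. Kernels for global constraints. In *IJCAI 11*, 2011.

[Gaspers and Szeider, 2014] S. Gaspers and S. Szeider. Guarantees and limits of preprocessing in constraint satisfaction and reasoning. *Artificial Intelligence*, 216, 2014. arXiv:1406.3124.

[Gavoille and Paul, 2008] C. Gavoille and C. Paul. Optimal distance labeling for interval graphs and related graph families. *SIAM J. Discrete Math.*, 22(3), 2008.
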